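# On Computationally Efficient Learning of Slater–Jastrow States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tomography of Slater–Jastrow states, the standard variational family for interacting fermions. Such a state is a Slater determinant on $p$ modes multiplied by an exponential-family weight. It can have volume-law entanglement and $\Omega(p)$ non-Gaussian factors, whereas the known algorithm for non-Gaussian fermionic circuits runs in polynomial time only for $O(\log p)$ such gates. We show that every Slater–Jastrow state with bounded couplings on a known bounded-degree graph can be learned in trace distance in polynomial time, from single-copy measurements. The orbitals are arbitrary, and we assume no spectral gap or decay of correlations. The output is a polynomial-time procedure that evaluates amplitudes. For Gutzwiller states, the output is itself a Gutzwiller state. Under an eigenvalue condition satisfied by Fermi seas, we also recover the couplings and an unknown graph. Our method adapts an idea of Shah, Shah and Wornell: dividing by the unnormalized weight exposes a tractable reference and eliminates the partition function.

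## 1 Introduction

Consider $p$ fermionic modes, and identify a configuration with the set $x\subseteq[p]$ of occupied modes. A *Slater–Jastrow state* on a graph $G=([p],E)$ has amplitudes

$$\psi(x)=\frac1Z\exp\Big(\sum_{\{u,v\}\in E:\ u,v\in x}\Theta_{uv}\Big)\,\phi(x).\tag{1}$$

Here $\Theta_{uv}\in\mathbb C$, $Z$ is the normalizing constant, and $\phi$ is a Slater determinant. That is, $\phi(x)=\det U_x$ if $|x|=N$ and $\phi(x)=0$ otherwise, where $U_x$ consists of the columns of $U\in\mathbb C^{N\times p}$ indexed by $x$. When $G$ is a matching, such as the one joining the two spin modes of each lattice site, (1) is a *Gutzwiller state*.

These states go back to Jastrow (1955) and Gutzwiller (1963), and they are the starting point of variational Monte Carlo (Becca and Sorella, 2017). Which physical families of states can be learned efficiently is a central question of quantum learning theory (Anshu and Arunachalam, 2024). For free fermions the answer is positive. To our knowledge, it has remained open for (1), even for Gutzwiller states. We therefore ask: *can a Slater–Jastrow state be learned from its copies in polynomial time?*

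### 1.1 Contributions

#### 1.1.1 Learning guarantees

Let $G$ have maximum degree at most a constant $d$, and let $|\mathrm{Re}\,\Theta_{uv}|\le r$. With $\mathrm{poly}(p,e^r,1/\epsilon)$ copies and time, we obtain trace distance $\epsilon$ in three settings.

1. For every Gutzwiller state, we output a Gutzwiller state (Theorem 2).
2. For every Slater–Jastrow state on a known graph, we output a polynomial-time amplitude evaluator (Theorem 3). This is our main result.
3. Under an eigenvalue condition on $\phi$, we recover the couplings without knowing $G$ (Theorem 4).

The first and third results allow $\phi$ to be any pure Gaussian state. Under a cryptographic assumption, the dependence on $e^r$ in Theorem 3 cannot be replaced by a polynomial in $r$ (Proposition 3).

#### 1.1.2 A loss function obtained by removing the weight

Shah, Shah and Wornell (2023) learn an exponential family by weighting each sample with the reciprocal of the unnormalized density. At the true parameter, this turns the data distribution into the uniform one. The result is a convex loss with no partition function.

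In (1), the reciprocal weight turns $\psi$ into a free-fermion state. That state is unknown, but it obeys linear relations of a known form, which give a convex loss (Section 3). The same division controls the loss. Although the weight can have condition number $e^{\Omega(p)}$, removing it costs only a polynomial factor on low-degree excitations of $\psi$ (Lemma 2). Consequently, the loss determines amplitude ratios even at configurations that are exponentially unlikely to be observed (Theorem 1). We then connect typical configurations by a constant number of moves, each inside a set of modes on which $\psi$ is a Gutzwiller state.

### 1.2 Comparison with fitting the ansatz

Maximizing a likelihood or a fidelity over (1) involves $Z$. Give each site two modes, and let $\phi$ place one particle at each site, in a superposition of its two modes. Then $Z^2$ is an Ising partition function. Unless $\mathrm{NP}=\mathrm{RP}$, it cannot be efficiently approximated, even for $d=3$ and constant $r$ (Sly and Sun, 2012). Our algorithms never evaluate $Z$ or sample from a candidate state.

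### 1.3 Related Works

**Learning fermionic states.** Slater determinants and Gaussian states are learnable in polynomial time (Aaronson and Grewal, 2023; Bittel et al., 2025). The closest work is that of Mele and Herasymenko (2025). They learn states prepared with $t$ non-Gaussian gates in time $\mathrm{poly}(p,2^t)$, and give cryptographic evidence that general circuits become hard slightly beyond $t=O(\log p)$. The states (1) have $|E|$ non-Gaussian factors, which need not be unitary.

**Learning other structured states.** Efficient algorithms exist for matrix product states (Cramer et al., 2010), phase states (Arunachalam et al., 2023), and shallow lattice circuits (Landau and Liu, 2025). Caro, McHugh and Strelchuk (2026) give tomography bounds for tensor networks in terms of graph parameters. Harley, Witteveen and Malz (2025) ask about learning injective PEPS, which are local deformations of a product of entangled pairs. Our reference state has no product structure or bounded bond dimension.

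**Learning local relations.** Operators that annihilate a state can be read from the kernel of a correlation matrix (Qi and Ranard, 2019). Our least-squares step is of this kind. Turkeshi and Dalmonte (2020) numerically reconstruct parent Hamiltonians of Jastrow–Gutzwiller states. Passing from approximate relations to the state ordinarily requires a spectral gap, which we avoid.

**Borrowed techniques.** Dividing only by the factors that touch one variable is the interaction screening idea of Vuffray et al. (2016), which Shah et al. (2023) generalize. Conjugation by a Jastrow factor underlies the transcorrelated method (Boys and Handy, 1969). Our local search is a form of maximum-volume pivoting (Knuth, 1985; Schork and Gondzio, 2020).

### 1.4 Useful notations

We write $c_u,c_u^\dagger$ for the annihilation and creation operators, and $\mathsf n_u=c_u^\dagger c_u$. The *degree* of an operator is its degree as a polynomial in the $c_u,c_u^\dagger$. Symmetric difference is denoted by $\oplus$. The Pfaffian of a principal submatrix is $\mathrm{Pf}\,T_S$, with $\mathrm{Pf}\,T_\emptyset=1$.

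We put $K=e^r$ and $\Lambda=2pK$. The letter $C$ denotes a constant that depends only on $d$ and may change between occurrences. For a unit vector $\psi$ and a nonzero vector $\hat\psi$, the trace distance between the corresponding states is $\mathrm{dist}(\hat\psi,\psi)=\min_{c\in\mathbb C}\|c\hat\psi-\psi\|$.

### 1.5 Outline

Section 2 states the problem, Section 3 defines the loss, and Section 4 presents the results. Section 5 discusses their limits. The longer proofs are in the appendices.

## 2 Problem Formulation

### 2.1 The Jastrow factor

Let $J=\sum_{\{u,v\}\in E}\Theta_{uv}\mathsf n_u\mathsf n_v$, so that $\psi=e^J\phi/Z$ with $Z=\|e^J\phi\|$. We set $\Theta_{uv}=0$ off $E$. One-body terms in $J$ can be absorbed into $\phi$.

**Assumption 1** (Bounded interactions). The graph $G$ has maximum degree at most $d$, and $|\mathrm{Re}\,\Theta_{uv}|\le r$. Both $d\ge1$ and $r$ are known.

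With $h_u=\sum_v\Theta_{uv}\mathsf n_v$, evaluation on configurations gives

$$e^Jc_ue^{-J}=e^{-h_u}c_u,\qquad e^Jc_u^\dagger e^{-J}=c_u^\dagger e^{h_u}.\tag{2}$$

The operators $e^{\pm h_u}=\prod_v\big(1+(e^{\pm\Theta_{uv}}-1)\mathsf n_v\big)$ have degree at most $2d$ and norm at most $K^d$.

### 2.2 The reference state

Unless stated otherwise, $\phi$ is any *pure Gaussian state*. This means that $\phi$ is a unit vector annihilated by operators $b_1,\dots,b_p$ that are linear in the $c_u,c_u^\dagger$ and satisfy the canonical anticommutation relations. Each $b_\mu$ has a coefficient vector of unit $\ell_2$-norm. For $H\subseteq[p]$, let $b_H^\dagger$ be the ordered product of the $b_\mu^\dagger$ with $\mu\in H$, and let $b_H$ be its adjoint. The vectors $b_H^\dagger\phi$ form an orthonormal basis. Slater determinants are the pure Gaussian states with a definite particle number.

### 2.3 The learning task

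Given copies of $\psi$, we seek $\hat\psi$ with $\mathrm{dist}(\hat\psi,\psi)\le\epsilon$ whose unnormalized amplitudes are computable in classical polynomial time. This is the same access that the ansatz (1) provides.

Our algorithms measure one copy in the occupation basis. They use the other copies to estimate the *local moments*, meaning the expectations of the Hermitian even Majorana monomials supported on at most $4d+2$ modes. There are at most $\Lambda^C$ of these observables, each with values $\pm1$. By Hoeffding's inequality,

$$n=\Lambda^C\eta^{-2}\log(2/\delta)\tag{3}$$

copies estimate all local moments within $\eta$ with probability at least $1-\delta/2$.

### 2.4 Examples

1. *Gutzwiller states.* The state $\prod_w g_w^{\mathsf n_{w\uparrow}\mathsf n_{w\downarrow}}\phi$, with $K^{-1}\le|g_w|\le K$, has $d=1$.
2. *Finite-range Jastrow factors* on any fixed lattice have constant $d$. Purely imaginary couplings give $r=0$ at any strength.
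3. *Singlet BCS references* (without number projection) become Slater determinants after a particle–hole transformation of one spin species. This transformation preserves Assumption 1.

## 3 Loss function

We expand the state around a configuration whose neighbors are not much more likely than it is.

**Definition 1** (Regular configuration). For $B\ge1$, a configuration $x$ is *$B$-regular* if $\psi(x)\ne0$ and $|\psi(x\oplus\{u,v\})|\le B|\psi(x)|$ for all $u\ne v$.

Fix $x$ with $\psi(x)\neq0$. For $u\notin x$, put $a_u=c_u$ and $s_u=1$. For $u\in x$, put $a_u=c_u^\dagger$ and $s_u=-1$. Then $|x\rangle$ is the vacuum of the $a_u$, and $\nu_u=a_u^\dagger a_u$ records whether mode $u$ differs from $x$. Thouless's theorem (Ring and Schuck, 1980) states that a pure Gaussian state with $\phi(x)\ne0$ has the form

$$\phi=\phi(x)\exp\Big(\sum_{u<v}T^0_{uv}a_u^\dagger a_v^\dagger\Big)|x\rangle$$

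for an antisymmetric matrix $T^0$.

Write $J=J(x)+\sum_u\theta_u\nu_u+J_x$, where $\theta_u=s_uh_u(x)$ and $J_x=\sum_{E}s_us_v\Theta_{uv}\nu_u\nu_v$. Put $z_{uv}=e^{s_us_v\Theta_{uv}}$ and $T_{uv}=e^{\theta_u+\theta_v}T^0_{uv}$. Then

$$\psi=\psi(x)\,e^{J_x}\phi_T,\qquad \phi_T=\exp\Big(\sum_{u<v}T_{uv}a_u^\dagger a_v^\dagger\Big)|x\rangle.\tag{4}$$

For a tuple $S=(u_1,\dots,u_t)$ of distinct modes, define the *local ratio*

$$m(S)=\frac{\langle x|a_{u_t}\cdots a_{u_1}|\psi\rangle}{\psi(x)}=\Big(\prod_{\{u,v\}\subseteq S}z_{uv}\Big)\mathrm{Pf}\,T_S.\tag{5}$$

Sets are read in increasing order. Up to an explicit sign, $m(S)$ equals $\psi(x\oplus S)/\psi(x)$. We write $M_{uv}=m(u,v)=z_{uv}T_{uv}$.

**Lemma 1.** (a) A configuration drawn from $|\psi|^2$ fails to be $B$-regular with probability at most $p^2/(2B^2)$.

(b) If $x$ is $B$-regular, then $|\psi(y)|\le(pK^{d+1}B)^{|x\oplus y|}|\psi(x)|$ for every $y$.

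*Proof.* For a fixed pair $\{u,v\}$, the configurations violating the inequality have mass at most $B^{-2}\sum_x|\psi(x\oplus\{u,v\})|^2=B^{-2}$. A union bound gives (a). For (b), use (5). We have $|T_{uv}|\le KB$, the Pfaffian has at most $p^{|S|/2}$ terms, and $S$ contains at most $d|S|/2$ edges. ∎

**Proposition 1.** Let $D_i=\prod_v z_{iv}^{\nu_v}$. For every mode $i$,

$$D_i^{-1}a_i\psi=\sum_jT_{ij}a_j^\dagger D_j\psi,\qquad\text{and hence}\qquad a_i\psi=\sum_ja_j^\dagger M_{ij}D_iD_j\,\psi.\tag{6}$$

*Proof.* Commuting $a_i$ through the exponential in (4) gives

$$a_i\phi_T=\sum_jT_{ij}a_j^\dagger\phi_T.\tag{7}$$

Substitute $\phi_T=e^{-J_x}\psi/\psi(x)$, multiply by $e^{J_x}$, and apply (2) to the operators $a_u$. This gives the first identity. The second follows from $D_ia_j^\dagger=z_{ij}a_j^\dagger D_i$. ∎

The constant $Z$ does not appear in (6). Moreover, $D_iD_j=\prod_v\big(1+(z_{iv}z_{jv}-1)\nu_v\big)$ has at most $2d$ nontrivial factors. We obtain a convex problem by treating the coefficients of $M_{ij}D_iD_j$ as free parameters.

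**Definition 2** (The loss function). Let $\mathcal G_B$ consist of the tuples $g=(g_j)_{j\in[p]}$ of multilinear polynomials in the $\nu_u$ of degree at most $2d$, with coefficients of modulus at most $B(2K^2)^{2d}$. Define

$$\mathcal L^{x,i}(g)=\Big\|\Big(a_i-\sum_ja_j^\dagger g_j\Big)\psi\Big\|^2.$$

This is a quadratic form in the vector $(1,\text{coefficients of }g)$. Each entry of its matrix is a combination of at most $C$ local moments, with coefficients of modulus at most one. The empirical loss $\mathcal L_n^{x,i}$ substitutes the estimated moments and projects the matrix onto the positive semidefinite cone. The same measurements serve every $x$.

Let $\hat g^{\,i}$ minimize the convex function $\mathcal L_n^{x,i}$ over $\mathcal G_B$ to within $\eta$. Write $g_j(S)$ for the value of $g_j$ at $\nu=\mathbf 1_S$. Our estimates are $\hat M_{ij}=-\hat M_{ji}=\hat g^{\,i}_j(\emptyset)$ for $i<j$, and

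$$\hat m(i,j,k,l)=\hat g^{\,i}_j(\{k,l\})\hat M_{kl}-\hat g^{\,i}_k(\{j,l\})\hat M_{jl}+\hat g^{\,i}_l(\{j,k\})\hat M_{jk}.\tag{8}$$

## 4 Analysis and Main results

Assumption 1 is in force throughout, and $\epsilon,\delta,\eta\in(0,1)$.

### 4.1 Connection with the exponential loss

In the example of Section 1.2, take equal superpositions and real couplings. Then $|\psi|^2$ is an exponential family and $|\phi|^2$ is the uniform distribution. The relations (6) say that the reweighted amplitudes $e^{-J(y)}\psi(y)$ are constant on the support. This is the condition that characterizes the population minimizer in Theorem 1 of Shah et al. (2023). Fermionic amplitudes have signs and our reference is unknown, so we enforce the condition by least squares in place of their exponential loss.

### 4.2 Local ratios

**Theorem 1.** Suppose all local moments are estimated within $\eta$. Then, simultaneously for every $B\ge1$ and every $B$-regular $x$, the estimates $\hat M_{ij}$ and $\hat m(i,j,k,l)$ have error at most $(\Lambda B)^C\sqrt\eta$.

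The proof is in Appendix A. It requires no lower bound on $|\psi(x)|$ or on the spectrum of the quadratic form.

### 4.3 Gutzwiller states

On a matching, the ratios of order two and four determine the state stably, even when they do not determine the couplings. For a function $f$ on subsets and $\rho\ge1$, define

$$\|f\|_{S_0,\rho}=\max_S|f(S)|\,\rho^{-|S\oplus S_0|}.$$

**Proposition 2.** Let $x$ be $B$-regular, and let $I\subseteq[p]$ induce a subgraph of maximum degree at most one. Let $F$ be the restriction of $m$ to subsets of $I$. Given the ratios of order two and four within $\zeta$, one can compute in polynomial time a model

$$\hat F(S)=\Big(\prod_{e\in E:\ e\subseteq S}\hat z_e\Big)\mathrm{Pf}\,\hat T_S$$

with the following property. Whenever $\rho\ge1$ and $\gamma:=(\Lambda B\rho)^C\sqrt\zeta\le1$, we have $(2K)^{-1}\le|\hat z_e|\le2K$ and

$$\|\hat F-F\|\le\gamma\min\{\|F\|,\|\hat F\|\},$$

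both in the $\ell_2$-norm and in every norm $\|\cdot\|_{S_0,\rho}$.

The proof is in Appendix B.

**Theorem 2.** Let $G$ be a known matching and $\phi$ any pure Gaussian state. With $\mathrm{poly}(p,K,1/\epsilon,1/\delta)$ copies and time, one can output couplings $\hat\Theta$ on $G$ and a Gaussian state $\hat\phi$ such that $\mathrm{dist}(e^{\hat J}\hat\phi,\psi)\le\epsilon$ with probability at least $1-\delta$.

*Proof.* Measure one copy to obtain $x$. By Lemma 1(a), $x$ is $B$-regular for $B=p/\sqrt\delta$, except with probability $\delta/2$. Apply Theorem 1 and then Proposition 2, with $I=[p]$ and $\rho=1$. The vector with coefficients $\hat F$ is within distance $(\Lambda B)^C\eta^{1/4}$ of $\psi$. It has the form (4), so it is a Gutzwiller state. Choose $\eta$ to make this distance at most $\epsilon$, and use (3). ∎

### 4.4 Slater–Jastrow states

**Theorem 3.** Let $G$ be known, and let $\phi$ be any Slater determinant. With $(\Lambda/(\epsilon\delta))^C$ copies and time, one can output a deterministic classical procedure $y\mapsto\hat\psi(y)$, running in time $(\Lambda/(\epsilon\delta))^C$, such that $\mathrm{dist}(\hat\psi,\psi)\le\epsilon$ with probability at least $1-\delta$.

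The proof is in Appendix C. It multiplies ratios along a path from a measured configuration to $y$. The difficulty is that each move may square the regularity parameter, so we cannot afford to move one particle at a time. Proposition 2 lets us move many particles at once, and we show that $(d^2+1)^2$ such moves suffice.

### 4.5 Recovering the couplings and the graph

The couplings are not identifiable in general. For example, a mode that is never occupied hides its interactions. The following condition, which plays the role of Assumption 4 of Shah et al. (2023), excludes such cases.

**Assumption 2** (No few-mode annihilators). There is a known $\lambda_{\min}\in(0,1]$ such that, for all $W\subseteq[p]$ with $|W|\le8d+2$ and all complex $f_u,f'_u$,

$$\Big\|\sum_{u\in W}(f_uc_u+f'_uc_u^\dagger)\phi\Big\|^2\ge\lambda_{\min}\sum_{u\in W}\big(|f_u|^2+|f'_u|^2\big).$$

**Theorem 4.** Let $\phi$ be a pure Gaussian state satisfying Assumption 2, and let $G$ be unknown. With $(\Lambda/(\epsilon\delta\lambda_{\min}))^C$ copies and time, one can output $\hat\Theta$ and a Gaussian state $\hat\phi$ such that, with probability at least $1-\delta$, the support of $\hat\Theta$ lies in $E$,

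$$\max_{u\neq v}|e^{\hat\Theta_{uv}}-e^{\Theta_{uv}}|\le\epsilon,\qquad\text{and}\qquad\mathrm{dist}(e^{\hat J}\hat\phi,\psi)\le\epsilon.$$

Appendix D contains the proof and verifies Assumption 2 for Fermi seas, with $\lambda_{\min}\ge p^{-C}$.

### 4.6 Necessity of bounded couplings

**Proposition 3.** Suppose there are pseudorandom functions in $\mathrm{NC}^1$ that are secure against polynomial-time quantum adversaries making superposition queries. Then the guarantee of Theorem 3 cannot be achieved with learning and evaluation time $\mathrm{poly}(p,r)$, even for $d=2$ and $\epsilon=\delta=1/10$.

The proof is in Appendix E.

## 5 Conclusion and Remarks

**Conclusion.** Bounded-degree Slater–Jastrow states with bounded couplings can be learned in polynomial time, including in regimes where their normalization is intractable. One measured configuration and the moments on $4d+2$ modes suffice.

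**Exponents and form of the output.** We have not optimized the exponents. The one in Theorem 3 is $2^{O(d^4)}$, so that result establishes polynomial complexity and is not a practical algorithm. It also returns an evaluator. We do not know whether parameters $(\hat\Theta,\hat U)$ can always be found efficiently when $d\ge2$ and Assumption 2 fails.

**Beyond the present setting.** Our results do not cover long-range Jastrow factors or fully projected Gutzwiller states ($g_w=0$). For $d\ge2$, general Gaussian references are covered only under Assumption 2.

# Appendix

## A Proof of Theorem 1

We first bound the cost of removing the Jastrow factor. We then use the reference state to convert a bound in norm into a bound on a single amplitude.

**Lemma 2.** Let $t\le(4d+4)(2d+1)$ and $\xi=\sum_{|H|\le t}\kappa_Hb_H^\dagger\phi$. Then $\sum_H|\kappa_H|\le\Lambda^C\|e^J\xi\|/Z$.

*Proof.* By (2), both $e^Jb_\mu e^{-J}$ and $e^Jb_\mu^\dagger e^{-J}$ have norm at most $\beta=\sqrt{2p}\,K^d$. If $|H|=t$, then $b_H\xi=\kappa_H\phi$. Therefore

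$$(e^Jb_He^{-J})\,\frac{e^J\xi}{Z}=\kappa_H\psi,\qquad\text{so}\qquad|\kappa_H|\le\beta^t\,\frac{\|e^J\xi\|}{Z}.$$

Also, $\|e^Jb_H^\dagger\phi\|/Z=\|e^Jb_H^\dagger e^{-J}\psi\|\le\beta^t$. Deleting all terms with $|H|=t$ thus multiplies $\|e^J\xi\|$ by at most $1+p^t\beta^{2t}$. The claim follows by induction on $t$. ∎

**Lemma 3.** If $x$ is $B$-regular and $O$ has degree at most $4d+4$, then

$$|\langle x|O|\psi\rangle|\le(\Lambda B)^C\,\|O\psi\|\,|\psi(x)|.$$

*Proof.* By (2), $e^{-J}Oe^J$ has degree at most $t=(4d+4)(2d+1)$. Hence $\xi=e^{-J}Oe^J\phi$ has the form in Lemma 2, and $e^J\xi/Z=O\psi$. This gives $\sum_H|\kappa_H|\le\Lambda^C\|O\psi\|$. Since $e^J$ is diagonal,

$$\frac{\langle x|O|\psi\rangle}{\psi(x)}=\frac{\xi(x)}{\phi(x)}=\sum_H\kappa_H\frac{\langle x|b_H^\dagger|\phi\rangle}{\phi(x)}.$$

Each numerator is a sum of at most $(2p)^t$ amplitudes $\phi(y)$ with $|x\oplus y|\le t$, with coefficients of modulus at most one. By Lemma 1(b), $|\phi(y)/\phi(x)|\le K^{dt}|\psi(y)/\psi(x)|\le(\Lambda B)^C$. ∎

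*Proof of Theorem 1.* The estimated matrix of the loss has Frobenius error at most $\Lambda^C\eta$, and projection does not increase this error. So $|\mathcal L_n^{x,i}-\mathcal L^{x,i}|\le(\Lambda B)^C\eta$ on $\mathcal G_B$. By Proposition 1, the tuple $(M_{ij}D_iD_j)_j\in\mathcal G_B$ has zero loss. Hence the operator $O=a_i-\sum_ja_j^\dagger\hat g^{\,i}_j$ satisfies $\|O\psi\|\le(\Lambda B)^C\sqrt\eta$.

Using $\langle x|a_u^\dagger=0$ and the anticommutation relations,

$$\frac{\langle x|a_jO|\psi\rangle}{\psi(x)}=M_{ij}-\hat g^{\,i}_j(\emptyset),$$

$$\frac{\langle x|a_la_ka_jO|\psi\rangle}{\psi(x)}=m(i,j,k,l)-\hat g^{\,i}_j(\{k,l\})M_{kl}+\hat g^{\,i}_k(\{j,l\})M_{jl}-\hat g^{\,i}_l(\{j,k\})M_{jk}.$$

The operators $a_jO$ and $a_la_ka_jO$ have degree at most $4d+4$, and $\|a_u\|=1$. Lemma 3 therefore bounds both expressions by $(\Lambda B)^C\sqrt\eta$. The first bound is the claim for $\hat M$. It also lets us replace $M$ by $\hat M$ in the second expression, which gives the claim for (8). ∎

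## B Proof of Proposition 2

All modes and edges in this appendix lie in $I$. Call a quantity *small* if its modulus is at most $(\Lambda B)^C\sqrt\zeta$. By enlarging the constant in the proposition, we may assume that each small relative error below is at most $1/10$.

**Equations for the couplings.** For an edge $e=(i,k)$ and distinct $j,l\notin e$, put

$$\Delta_{e,jl}=M_{ij}M_{kl}-M_{il}M_{kj},\qquad\Gamma_{e,jl}=M_{ik}M_{jl}-m(i,k,j,l).$$

No edge joins $\{i,k\}$ to $\{j,l\}$. Expanding the Pfaffian in (5) therefore gives

$$\Gamma_{e,jl}=z_e\,z_{jl}\,\Delta_{e,jl}.\tag{9}$$

Define $\hat\Delta$ and $\hat\Gamma$ by the same formulas from the estimates, with $\hat M$ antisymmetric. Their errors are $O(B\zeta)$. For two edges $e,f$, we have $\Delta_{e,f}=\Delta_{f,e}$, and likewise for $\hat\Delta$.

Call $e$ *anchored* if $|\hat\Delta_{e,jl}|\ge\sqrt\zeta$ for some non-edge $\{j,l\}$. Call two edges $e,f$ *linked* if $|\hat\Delta_{e,f}|\ge2\sqrt\zeta$. An unanchored edge $e$ is linked to at most one edge. Indeed, for distinct edges $(j,l)$ and $(j',l')$, the Plücker identity for $2\times2$ minors gives

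$$|\hat\Delta_{e,jl}\hat\Delta_{e,j'l'}|=|\hat\Delta_{e,jj'}\hat\Delta_{e,ll'}-\hat\Delta_{e,jl'}\hat\Delta_{e,lj'}|<2\zeta,$$

because the four pairs on the right are non-edges.

**The estimate.** Define $\hat z_e$ by four rules.

1. If $e$ is anchored by $\{j,l\}$, set $\hat z_e=\hat\Gamma_{e,jl}/\hat\Delta_{e,jl}$.
2. If $e$ is unanchored and linked to an anchored $f$, set $\hat z_e=\hat\Gamma_{e,f}/(\hat\Delta_{e,f}\hat z_f)$.
3. If $e,f$ are linked and both unanchored, set $\hat z_e=\hat z_f$ equal to a square root of $\hat\Gamma_{e,f}/\hat\Delta_{e,f}$, computed within $\zeta$.
4. Otherwise, set $\hat z_e=1$.

Let $\hat T_{uv}=\hat M_{uv}/\hat z_{uv}$, where $\hat z_{uv}=1$ on non-edges.

By (9), $\hat z_e/z_e-1$ is small in cases 1 and 2, and $\hat z_e\hat z_f/(z_ez_f)-1$ is small in case 3. In particular, $(2K)^{-1}\le|\hat z_e|\le2K$. We can therefore write $\hat z_e=z_e\exp(\tau_e)$, where $|\tau_e|\le\Lambda^C$, $\tau_e$ is small in cases 1 and 2, and $\tau_e+\tau_f$ is small in case 3. The pairs in case 3 are disjoint, so these choices of logarithm are compatible.

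Set $\tau_{jl}=0$ on non-edges. Then

$$(\tau_e+\tau_{jl})\,\Delta_{e,jl}\ \text{ is small for all }e\text{ and }j,l\notin e.\tag{10}$$

Indeed, the first factor is small if $e$ is anchored and $\{j,l\}$ is a non-edge, or if $\{j,l\}$ is an edge linked to $e$. In all other cases, the second factor is small.

**Interpolation.** Identify functions on subsets of $I$ with vectors, as in (4). For $t\in[0,1]$, let $z_e(t)=z_e\exp(t\tau_e)$ and $T_{uv}(t)=M_{uv}/z_{uv}(t)$. Let $F_t=e^{J_t}\phi_{T(t)}$ be the corresponding vector, so that $F_0=F$. Differentiating gives

$$\dot F_t=e^{J_t}\sum_{e=(i,k)}\tau_e\big(\nu_i\nu_k-T_{ik}(t)a_i^\dagger a_k^\dagger\big)\phi_{T(t)}.$$

Put $\ell_i=\sum_jT_{ij}(t)a_j^\dagger$. By (7), $a_ka_i\phi_{T(t)}=(T_{ik}(t)-\ell_i\ell_k)\phi_{T(t)}$. Also, $\nu_i\nu_k=a_i^\dagger a_k^\dagger a_ka_i$. Hence the bracket acts on $\phi_{T(t)}$ as

$$-a_i^\dagger a_k^\dagger\ell_i\ell_k=-\sum_{j<l,\ j,l\notin e}\Delta_{e,jl}\,a_i^\dagger a_k^\dagger a_j^\dagger a_l^\dagger.$$

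Here we used $T_{ij}(t)=M_{ij}$ and $T_{kj}(t)=M_{kj}$ for $j\notin e$. After summing over $e$, the coefficient of each monomial is, up to sign, the quantity in (10). So $\dot F_t=e^{J_t}We^{-J_t}F_t$, where $W$ is a quartic polynomial in the $a_u^\dagger$ with small coefficients.

For $t\in[1,2]$, hold the couplings at $\hat z$ and move $T(1)$ linearly to $\hat T$. The same equation holds with $W=\sum_{u<v}(\hat T_{uv}-T_{uv}(1))a_u^\dagger a_v^\dagger$, whose coefficients are at most $2K\zeta$. At the end, $F_2=\hat F$.

Each conjugated monomial adds a fixed set of at most four modes, and multiplies by a factor of modulus at most $(2K)^4$. Its operator norm is thus at most $(2K\rho)^4$ in each of the stated norms. The generators therefore have total integrated norm at most $\gamma/2$. Grönwall's inequality gives $\|\hat F-F\|\le(e^{\gamma/2}-1)\|F\|\le\gamma\|F\|$. Running the path backward gives the bound with $\|\hat F\|$. ∎

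## C Proof of Theorem 3

### C.1 The evaluator

Greedily color the modes with $\chi=d^2+1$ colors, so that distinct modes within distance two in $G$ have different colors. Any two color classes then induce a subgraph of maximum degree at most one. Set

$$L=K^{2d},\qquad B_0=\frac{4p}{\epsilon\delta},\qquad R=B_0(4pL)^{\chi+1},\qquad B_{t+1}=3p^2L^4R\,B_t^2.$$

Let $B_*=B_{\chi^2}$ and $\rho=8pK^2R$. Choose $\eta$ so that, at every $B_*$-regular configuration, Theorem 1 and Proposition 2 together give

$$\gamma\le\frac{\epsilon}{20\chi^2\rho^2R}.$$

Since $\chi$ depends only on $d$, each of $B_*$, $R$, $\rho$ and $1/\eta$ is at most $(\Lambda/(\epsilon\delta))^C$.

The learner stores the estimated moments and one measured configuration $x_0$. On input $y$, the evaluator starts from $x=x_0$ with running product $1$. For $a=1,\dots,\chi$, and within this for $b=1,\dots,\chi$, it performs the following round.

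1. Let $I^-$ be the modes of color $a$ in $x\setminus y$, and $I^+$ the modes of color $b$ in $y\setminus x$. Compute the model $\hat F$ of Proposition 2 at $x$, on $I=I^-\cup I^+$.
2. Start from $S=\emptyset$. While some $S'\subseteq I$ with $|S'\oplus S|=2$ more than doubles the value of $|\hat F(S)|R^{|S|/2}$, replace $S$ by $S'$.
3. Multiply the running product by $\hat F(S)$ and by the sign relating $m(S)$ to $\psi(x\oplus S)/\psi(x)$. Replace $x$ by $x\oplus S$.

If $x=y$ at the end, the output $\hat\psi(y)$ is the running product. Otherwise it is $0$.

The objective in step 2 starts at $1$ and never exceeds $(\Lambda B_*R)^{Cp}$, so the search takes polynomially many steps. By Lemma 1(a) and (3), with probability at least $1-\delta$ the configuration $x_0$ is $B_0$-regular and all moments are within $\eta$. We condition on this event.

### C.2 Each round is accurate and preserves regularity

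For $\phi(x)\ne0$, let $X^x=U_x^{-1}U$, with rows indexed by $x$ and columns by $[p]$. If $v\in x$, then $X^x_{uv}=\mathbf 1\{u=v\}$. If $v\notin x$, Cramer's rule gives $|X^x_{uv}|=|\phi(x\oplus\{u,v\})/\phi(x)|$. This is within a factor $L$ of the corresponding ratio for $\psi$. For two such configurations $x,x'$,

$$X^{x'}_{uv}=\sum_{w\in x}X^{x'}_{uw}X^x_{wv}.\tag{11}$$

**Lemma 4.** Suppose a round starts at a $B_t$-regular $x$, with $t<\chi^2$, and ends at $x'=x\oplus S$. Write $S^\pm=S\cap I^\pm$. Then $|\hat F(S)/F(S)-1|\le2\gamma$, the configuration $x'$ is $B_{t+1}$-regular, and

$$|X^{x'}_{uv}|\le\begin{cases}3L/R,&u\in I^-\setminus S,\ v\in I^+\setminus S,\\ 3L,&u\in I^-\setminus S,\ v\in S^-,\\ 3LR,&u\in S^+,\ v\in S^-.\end{cases}\tag{12}$$

*Proof.* When the search stops, $\hat F(S)\ne0$ and

$$|\hat F(S')|\le2R^{(|S|-|S'|)/2}|\hat F(S)|\quad\text{whenever }|S'\oplus S|=2.\tag{13}$$

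Thus $S$ is $2R$-regular for $\hat F$. Up to normalization, $\hat F$ is a Gutzwiller state with $2K$ in place of $K$. Lemma 1(b), with $d=1$, gives $\|\hat F\|_{S,\rho}=|\hat F(S)|$. Proposition 2 then yields

$$|F(S')-\hat F(S')|\le\gamma\rho^{|S'\oplus S|}|\hat F(S)|\quad\text{for all }S'\subseteq I.$$

Taking $S'=S$ proves the first claim and shows that $\psi(x')\ne0$. Since $\gamma\rho^2\le1/(10R)$, inequality (13) also holds for $F$, with $3$ in place of $2$. The three cases of (12) are those in which $S\oplus\{u,v\}$ is larger than $S$, of the same size, and smaller.

It remains to prove regularity. Every entry of $X^x$ has modulus at most $LB_t$. For $u\in x\setminus S$ and $w\in S^-$, equation (11) with $x$ and $x'$ exchanged reads

$$0=X^{x'}_{uw}+\sum_{v\in S^+}X^x_{uv}X^{x'}_{vw}.$$

Together with the third case of (12), this gives $|X^{x'}_{uw}|\le3pL^2RB_t$ for all $u\in x'$ and $w\in x$. By (11), every entry of $X^{x'}$ is at most $3p^2L^3RB_t^2$. Passing from $\phi$ to $\psi$ costs one more factor $L$. ∎

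By induction, Lemma 4 applies to every round, for every input $y$. So either $\hat\psi(y)=0$, or $\hat\psi(y)$ approximates $\psi(y)/\psi(x_0)$ with relative error at most $(1+2\gamma)^{\chi^2}-1\le\epsilon/4$.

### C.3 Regular configurations are reached

**Lemma 5.** If $y$ is $B_0$-regular, then the evaluator ends at $x=y$.

*Proof.* The sets $x\setminus y$ and $y\setminus x$ only shrink, and $|x|=|y|=N$ throughout. It suffices to show that, after the rounds $(a,1),\dots,(a,\chi)$, no mode of color $a$ remains in $x\setminus y$.

Fix a mode $v$ that is still in $y\setminus x$ after these rounds, and let $b$ be its color. At any time during them, define

$$\mu_v=\max\{|X^x_{uv}|:\ u\in x\setminus y\text{ has color }a\},$$

with $\mu_v=0$ if there is no such $u$. After round $(a,b)$, the first case of (12) gives $\mu_v\le3L/R$. In any later round $(a,b')$, equation (11) gives, for $u\in I^-\setminus S$,

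$$X^{x'}_{uv}=X^x_{uv}+\sum_{w\in S^-}X^{x'}_{uw}X^x_{wv}.$$

By the second case of (12), $\mu_v$ grows by a factor of at most $1+3pL\le4pL$. Hence $\mu_v\le(4pL)^\chi/R$ after round $(a,\chi)$.

Suppose some $u\in x\setminus y$ of color $a$ remains at that point. By (11) and the regularity of $y$,

$$1=|X^x_{uu}|=\Big|\sum_{v\in y\setminus x}X^x_{uv}X^y_{vu}\Big|\le p\cdot\frac{(4pL)^\chi}{R}\cdot LB_0=\frac14,$$

a contradiction. ∎

*Proof of Theorem 3.* By Lemmas 4 and 5, $\psi(x_0)\hat\psi(y)$ approximates $\psi(y)$ with relative error $\epsilon/4$, except that it may equal zero when $y$ is not $B_0$-regular. Lemma 1(a) now gives

$$\|\psi(x_0)\hat\psi-\psi\|^2\le\frac{\epsilon^2}{16}+\frac{p^2}{2B_0^2}\le\epsilon^2.$$

The number of copies follows from (3). ∎

## D Proof of Theorem 4

Measure a configuration $x$. It is $B$-regular for $B=p/\sqrt\delta$, except with probability $\delta/2$. Theorem 1 does not use knowledge of the graph, and gives the ratios of order two and four within $\zeta=(\Lambda B)^C\sqrt\eta$.

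**Many large entries.** Fix $i\ne k$ and put $\sigma=K^{-2d}\sqrt{\lambda_{\min}/p}$. We claim that, for every unit vector $(\alpha,\beta)\in\mathbb C^2$,

$$|\alpha M_{il}+\beta M_{kl}|\ge\sigma\quad\text{for at least }6d+1\text{ indices }l\notin\{i,k\}.\tag{14}$$

Suppose not. Let $W$ consist of those indices, the modes $i,k$, and the neighbors of $i$ and $k$. Then $|W|\le8d+2$. Put $\alpha'=\alpha e^{\theta_i}$, $\beta'=\beta e^{\theta_k}$, and $t_l=\alpha'T^0_{il}+\beta'T^0_{kl}$. Applying (7) to $T^0$ gives

$$\Big(\alpha'a_i+\beta'a_k-\sum_{l\in W}t_la_l^\dagger\Big)\phi=\sum_{l\notin W}t_la_l^\dagger\phi.$$

By Assumption 2, the left side has norm at least $K^{-d}\sqrt{\lambda_{\min}}$. For $l\notin W$, we have $t_l=e^{-\theta_l}(\alpha M_{il}+\beta M_{kl})$, so $|t_l|<K^d\sigma$. The right side therefore has norm less than $\sqrt p\,K^d\sigma=K^{-d}\sqrt{\lambda_{\min}}$. This contradiction proves (14).

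**Estimating a coupling.** Select the $4d+1$ indices $j\notin\{i,k\}$ with the largest $\|(\hat M_{ij},\hat M_{kj})\|$. For each of them, select the $6d+1$ indices $l\notin\{i,k,j\}$ with the largest $|\hat\Delta_{ik,jl}|$. Here $\Delta$ and $\Gamma$ are defined as in Appendix B, whether or not $\{i,k\}$ is an edge.

Suppose $\zeta\le\sigma^2/(CB)$. By (14), each selected $j$ has $\|(M_{ij},M_{kj})\|\ge\sigma/2$. Apply (14) again, with $(\alpha,\beta)$ proportional to $(-M_{kj},M_{ij})$. This shows that each selected pair has $|\hat\Delta_{ik,jl}|\ge\sigma^2/4$.

Call $j$ good if it is adjacent to neither $i$ nor $k$. Given a good $j$, call $l$ good if it is adjacent to none of $i,k,j$. At most $2d$ choices of $j$ are bad, and for each good $j$ at most $3d$ choices of $l$ are bad. For good choices, (9) reads $\Gamma_{ik,jl}=z_{ik}\Delta_{ik,jl}$.

Take the median of $\hat\Gamma_{ik,jl}/\hat\Delta_{ik,jl}$ over $l$ and then over $j$, treating real and imaginary parts separately. The result $\hat z_{ik}$ is within $\zeta'=(\Lambda B)^C\zeta/\sigma^2$ of $z_{ik}$. Reset it to $1$ if it is within $\zeta'$ of $1$. This removes every non-edge and leaves all errors at most $2\zeta'$. Set $\hat\Theta_{ik}=s_is_k\log\hat z_{ik}$.

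**Estimating the state.** Put $\hat T_{uv}=\hat M_{uv}/\hat z_{uv}$ and $Y=\sum_{u<v}(\hat T_{uv}-T_{uv})a_u^\dagger a_v^\dagger$. Then

$$\psi(x)\,e^{\hat J_x}\phi_{\hat T}=e^{\hat J_x-J_x}\exp\big(e^{J_x}Ye^{-J_x}\big)\,\psi.$$

The first operator on the right is diagonal, and its entries are products of at most $p^2$ ratios $\hat z_{uv}/z_{uv}$. The exponent of the second has norm at most $p^2K^{2d}\max_{u,v}|\hat T_{uv}-T_{uv}|$, by (2). Both operators are therefore within $(\Lambda B)^C\zeta'$ of the identity, once this quantity is at most one. Taking $\eta=(\epsilon\delta\lambda_{\min}/\Lambda)^C$ completes the proof. ∎

**Fermi seas.** Let $\phi$ be a Slater determinant with orbital projector $P$. Assumption 2 says that $\|Pf\|^2$ and $\|(I-P)f\|^2$ are at least $\lambda_{\min}\|f\|^2$ whenever $f$ is supported on a set $W$ of at most $8d+2$ modes.

Take plane waves on the torus $\mathbb Z_\ell^D$, with $p=\ell^D$. Suppose the occupied momenta and the empty momenta each contain a cube of side $8d+2$. For $u\in W$, Lagrange interpolation gives a polynomial in the coordinates $e^{2\pi\mathrm i v_j/\ell}$ that equals $1$ at $v=u$ and vanishes on the rest of $W$. Its degree is less than $|W|$. Its coefficients have $\ell_1$-norm at most $\ell^{|W|}$, since distinct $\ell$-th roots of unity are at least $4/\ell$ apart. It expresses $f_u$ through the Fourier coefficients of $f$ in either cube, so

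$$|f_u|\le\ell^{|W|}\sqrt p\,\min\{\|Pf\|,\|(I-P)f\|\}.$$

Hence $\lambda_{\min}\ge p^{-C}$. With spin, the argument applies to each species.

## E Proof of Proposition 3

We embed a binary phase state (Brakerski and Shmueli, 2019) in (1), using the determinant encoding of Valiant (1979).

Let $f:\{0,1\}^k\to\{\pm1\}$ be the pseudorandom function. By Barrington (1989), functions in $\mathrm{NC}^1$ have polynomial-size layered branching programs. Apply this to the circuit that takes both the key and the input, and then fix the key. The nodes and the variables they read do not depend on the key. A node that reads no input variable is assigned a dummy read. After padding, every variable is read. Let $N\ge k$ be the number of nodes.

For $\xi\in\{0,1\}^k$, define an $N\times N$ matrix as follows. Every node except the source has a $1$ on the diagonal. The row of a non-sink has a $1$ in the column of its successor under $\xi$. The row of a sink has its output value in the column of the source. The only cycle cover consists of the computation path, its return to the source, and loops. So the determinant is $f(\xi)$, up to a fixed sign.

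Introduce modes $(w,0)$ and $(w,1)$ for each node $w$, ordered by node, so that $p=2N$. Let column $(w,b)$ of $U$ be row $w$ of this matrix when the variable read by $w$ equals $b$. Each $\xi$ determines a configuration $y(\xi)$, and $\det U_{y(\xi)}=f(\xi)$ up to the fixed sign.

For each variable, form a path through its $0$-modes and then its $1$-modes. Require unequal occupations on the edge joining the two groups, and equal occupations on the other edges. The configurations meeting all requirements are exactly the $y(\xi)$. Multiply each amplitude by $e^{-2N}$ for every violated edge. After absorbing one-body terms into $U$, this is a state (1) with $d=2$ and $r=2p$.

By Hadamard's inequality, $|\det U_x|^2\le2^N$. The violating configurations thus have total squared weight at most $(8e^{-4})^N$. So $\psi$ is exponentially close to $2^{-k/2}\sum_\xi f(\xi)|y(\xi)\rangle$, which can be prepared with one superposition query.

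Run the supposed learner on copies of this phase state. Draw uniform $\xi,\xi'$, and guess $f(\xi)f(\xi')$ as the sign of $\mathrm{Re}\,\big[\hat\psi(y(\xi))\overline{\hat\psi(y(\xi'))}\big]$. When learning succeeds, Markov's inequality gives a scalar $c$ such that $|c\hat\psi(y(\xi))-f(\xi)|<1/\sqrt2$ for at least $97\%$ of inputs. The guess is correct when both $\xi$ and $\xi'$ are among them. So it is correct with probability at least $0.8$.

For a truly random $f$, flipping $f(\xi)$ changes each copy by $2^{1-k/2}$ in norm. The guess is then correct with probability at most $1/2+o(1)$. Checking it with two more queries distinguishes the two cases, contradicting pseudorandomness. ∎
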